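\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\sdf}{\mathsf{sdf}}
\newcommand{\cdf}{\overline{\mathsf{df}}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\hel}{\mathsf{h}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sm}{softmax}

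\title{Ill-conditioned Logistic and Softmax Regression\\ at the Cost of Their Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that ridge-regularized logistic and softmax regression can be solved to high precision, on every data set, in a time that is governed by an effective dimension and is only polylogarithmic in the condition number. In the parametric setting, with $n$ observations, data matrix $A$ and a fixed number of classes, the time is $\tO(\nnz(A)+n\,\sdf_\la+\sdf_\la^{2.5})$, and the data are read polylogarithmically many times. The quantity $\sdf_\la\le\min(n,d)$ is defined at the optimum. For logistic regression it is the effective dimension of the Hessian averaged between the origin and the optimum. Earlier guarantees for Newton-type methods carry a polynomial factor in the norm of the solution, and earlier interior-point guarantees depend on the ambient dimension. In the non-parametric setting, we solve the full kernel problem in time $\tO(n^2+\cdf_\la^{2.5})$, where $\cdf_\la$ is the effective dimension of the kernel. We also prove a bias--variance bound for the estimator which involves only the Hessian of the risk at the target and holds for every regularization parameter, with no localization condition. A Nystr\"om estimator with $M$ centers satisfies the same bound up to a constant, and is computed in time $\tO(nM+M^{2.5})$.
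\end{abstract}

\section{Introduction}

We consider linear prediction with $k$ outputs and a ridge penalty,
\begin{equation}\label{eq:primal}
\min_{x\in\hh^k}\ f_\la(x)=\frac1n\sum_{i=1}^n\ell_i(x^\top a_i)+\frac\la2\|x\|^2 .
\end{equation}
The features $a_i$ belong to a Euclidean or Hilbert space $\hh$ and satisfy $\|a_i\|\le R$, and each $\ell_i:\R^k\to\R$ is convex. We call $\kappa=R^2/\la$ the condition number.

For the squared loss, $\kappa$ hardly matters. Sketching and preconditioning reduce the cost to that of reading the data a few times and solving a problem whose size is the \emph{effective dimension}, or number of degrees of freedom \cite{avron,falkon,dmy}. Marteau-Ferey, Bach and Rudi \cite{source} set out to obtain the same for logistic and softmax regression, by applying approximate Newton steps along a decreasing sequence of regularization parameters. Their method is very effective in practice, but two restrictions separate its guarantees from that goal.

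(1) Their bound on the number of Newton steps is of order $(1+R\|x^\star\|)\log\kappa$, where $x^\star$ solves \eqref{eq:primal}. The factor $R\|x^\star\|$ can be of order $\sqrt\kappa$. It is typically large when the data are nearly separable or when the target lies outside $\hh$.

(2) Their statistical guarantee needs a risk minimizer in $\hh$, together with $n\gtrsim 1/\la$ and a localization condition $n\gtrsim\kappa\,\df_\la$. In their experiments, cross-validation selects $\la=10^{-10}$ for $n=5\times10^6$, which is far outside this range.

Both restrictions concern the ill-conditioned regime for which second-order methods were proposed. This paper gives guarantees that are free of them.

\paragraph{Contributions.} Our results are as follows, stated here for fixed $k$.
\begin{itemize}
\item[$(a)$] For $\hh=\R^d$, we compute an $\epsilon$-minimizer of \eqref{eq:primal} in time $\tO(\nnz(A)+n\,\sdf_\la+\sdf_\la^{2.5})$, where $\tO$ hides only logarithms of $\kappa$, $1/\epsilon$ and the problem size (Thm.~\ref{thm:main}). The \emph{secant degrees of freedom} $\sdf_\la$ depend only on the features and the losses seen from the optimum, and the algorithm does not need to know them. In particular, the time is always $\tO(nd+\min(n,d)^{2.5})$. Self-concordance is not needed, and the hinge and absolute losses are covered.
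\item[$(b)$] Given only kernel evaluations, we solve kernel logistic and softmax regression in time $\tO(n^2+\cdf_\la^{2.5})$ (Thm.~\ref{thm:kernel}). This is nearly linear in the size of the kernel matrix as soon as $\cdf_\la\le n^{4/5}$.
\item[$(c)$] We bound the risk of the estimator by its approximation error plus, up to a logarithm, the Hessian degrees of freedom divided by $n$. The bound holds for every fixed design, every law of the labels and every $\la>0$. It extends to random design for two classes with bounded log-odds (Thm.~\ref{thm:stat}), and to Nystr\"om estimators (Thm.~\ref{thm:nys}).
\end{itemize}

\subsection{Comparison to related work}

\paragraph{First-order and Newton-type methods.} Accelerated variance reduction runs in time $\tO((n+\sqrt{n\kappa})d)$ \cite{katyusha}. Building on generalized self-concordance \cite{bach}, Carmon et al.\ \cite{ball} lowered the number of linear systems from $R\|x^\star\|$ to $(R\|x^\star\|)^{2/3}$, up to logarithms. This is still $\kappa^{1/3}$ in the worst case. The methods of \cite{abs,env,kos} are also polynomial in a norm of the solution or in an inverse margin. Sparsification with iterative refinement gives high precision when the Bregman divergence of the loss grows faster than linearly \cite{jlls}, which excludes the logistic loss.

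\paragraph{Interior-point methods.} These depend logarithmically on conditioning. Linear programs with $n$ bounded variables and $d$ equations are solved in time $\tO(nd+d^{2.5})$ by van den Brand et al.\ \cite{lp}, and we use their result as a black box. For empirical risk minimization, Lee, Song and Zhang \cite{lsz} obtain about $n^{2.38}$. Liu et al.\ \cite{liu} observe that the bound of \cite{lp} has not been extended to that setting, and obtain $\tO(nd+d^6\sqrt n)\le\tO(nd+d^{11})$. Their class of losses is larger than ours. For logistic and softmax regression, Thm.~\ref{thm:main} lowers the exponent from $11$ to $2.5$ and replaces $d$ by an effective dimension.

Piecewise-linear interpolation of separable convex programs is classical \cite{hs}, and so is decomposing a direction into sign-compatible elementary moves \cite{how}. We combine the two so that the number of pieces is logarithmic and the $n$ simplex constraints of the dual disappear.

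\paragraph{Sketching the features.} Our outer loop is an inexact form of the iterative dual random projection of Zhang et al.\ \cite{zhang}; see also \cite{wang,lacotte}. Those analyses rely on low rank or on a global smoothness constant. Ours is in terms of $\sdf_\la$, which can be much smaller and is meaningful for non-smooth losses. The sketched problem is in general as ill-conditioned as the original one, and we solve it at a cost that is polylogarithmic in $\kappa$.

\paragraph{Statistical guarantees.} The bounds of \cite{mobr,source} involve the Hessian degrees of freedom under localization conditions. Nystr\"om estimators for Lipschitz losses are analyzed in \cite{dv} through the covariance operator, with fast rates under sub-Gaussian features. Our proof inserts a posterior mean into the dual problem. The information inequalities used there are those of Eldan's decomposition of measures \cite{eldan}, in the Gaussian-channel form of El Alaoui and Montanari \cite{eam}.

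\section{Background: duality, sketching and linear programming}\label{sec:back}

Write $\Sx$ for the probability simplex in $\R^k$, with $k\ge2$.

\begin{definition}[simplex-separable loss]\label{def:loss}
The losses $\ell_i$ are simplex-separable with constant $B\ge1$ if
\[
\ell_i(t)=\max_{p\in\Sx}\ \langle p-q_i,t\rangle-\Phi_i(p),\qquad \Phi_i(p)=\sum_{j=1}^k\phi_{ij}(p_j),
\]
where $q_i\in\Sx$, and each $\phi_{ij}:[0,1]\to\R$ is convex with $|\phi_{ij}(u)-\phi_{ij}(v)|\le B|u-v|^{1/2}$.
\end{definition}

\begin{example}\label{ex:losses}
(a) Softmax regression, $\ell_i(t)=\log\sum_je^{t_j}-t_{y_i}$, has $\phi_{ij}(u)=u\log u$ and $q_i=e_{y_i}$. For $k=2$ this is logistic regression with margin $t_1-t_2$.

(b) Robust regression, $\ell_i(t)=\log(e^v+e^{-v})$ with $v=y_i-(t_2-t_1)/2$, has $q_i=(\frac12,\frac12)$ and $\phi_{ij}(u)=u\log u+(-1)^jy_iu$. Dropping $u\log u$ gives the absolute loss $|v|$.

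(c) The multiclass hinge loss has $\phi_{ij}(u)=-u\,1_{j\ne y_i}$ and $q_i=e_{y_i}$.
\end{example}

We count real arithmetic operations. One evaluation of $\phi_{ij}$ or of the kernel costs $O(1)$, and one evaluation of $\ell_i$ costs $O(k)$. The notation $\tO$ hides a fixed power of the logarithms of the dimensions, of $B$, $\kappa$, $1/\epsilon$ and of the inverse failure probability $1/\delta$. In cost bounds, effective dimensions smaller than $1$ are read as $1$.

\paragraph{The dual problem.} Let $A$ have rows $a_i$, let $Q\in\Sx^n\subset\R^{n\times k}$ have rows $q_i$, and set
\[
K=\frac{AA^\top}{n\la},\qquad \|K\|\le\kappa,\qquad \Phi(P)=\sum_{i=1}^n\Phi_i(p_i).
\]
For a positive semidefinite matrix $N$, let $\|E\|_N^2=\Tr(E^\top NE)$. Exchanging minimum and maximum gives $\min nf_\la=-\min_{\Sx^n}G$, where
\begin{equation}\label{eq:dual}
G(P)=\Phi(P)+\tfrac12\|P-Q\|_K^2,\qquad x(P)=\frac{A^\top(Q-P)}{n\la}.
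\end{equation}
Fix a minimizer $P^\star$ of $G$. Then $x^\star=x(P^\star)$, and the optimal scores are $T^\star=Ax^\star=K(Q-P^\star)$. The row $p_i^\star$ attains the maximum that defines $\ell_i(t_i^\star)$. The duality gap $\gap(P)=nf_\la(x(P))+G(P)$ is computable and bounds $n(f_\la(x(P))-\min f_\la)$ from above.

\paragraph{Two known tools.} The first result is the stable-rank theorem of Cohen, Nelson and Woodruff \cite{cnw}, applied to the sparse embeddings of \cite{nn}.

\begin{lemma}[sparse sketches]\label{lem:sketch}
For $m,r\ge1$ and $\delta\in(0,1/2)$, one can sample $S\in[-1,1]^{m\times s}$, with $s\le r\polylog(r/\delta)$ and at most $\polylog(r/\delta)$ nonzero entries per row, with the following property. For each fixed matrix $U$ with $m$ columns, $\|U\|\le1$ and $\|U\|_F^2\le r$, we have $\|USS^\top U^\top-UU^\top\|\le1/4$ with probability at least $1-\delta$.
\end{lemma}

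The second is a special case of \cite[Thm.~1.1]{lp}. Its success probability is amplified by repeating the algorithm and keeping the best output that satisfies the constraints.

\begin{lemma}[tall linear programs]\label{lem:lp}
Let $\mathbf B\in\R^{N\times m}$ and $b\in\R^N$ have entries in $[-W,W]$, with $W\ge2$, and let $\zeta,\delta\in(0,1/2)$. In time $(Nm+m^{2.5})\polylog(NW/(\zeta\delta))$ one can find, with probability at least $1-\delta$, a vector $\xi\in[0,1]^N$ such that
\[
\|\mathbf B^\top\xi\|_\infty\le\zeta,\qquad b^\top\xi\le\zeta+\min\{b^\top\xi':\ \xi'\in[0,1]^N,\ \mathbf B^\top\xi'=0\}.
\]
\end{lemma}

\section{A globally convergent scheme for simplex-separable losses}\label{sec:scheme}

The scheme replaces $K$ in the dual by a matrix of low rank, and leaves $\Phi$ untouched. We first determine how small that rank can be. We then show how to solve the low-rank problems.

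\paragraph{Secant degrees of freedom.} The Hessian at the optimum describes a loss only near the optimum. We use the flattest parabola that touches the loss there and stays above it everywhere.

\begin{definition}[secant degrees of freedom]\label{def:sdf}
Let $w_i\in(0,\infty]$ be the smallest $w$ such that
\begin{equation}\label{eq:secant}
\forall h\in\R^k,\qquad \ell_i(t_i^\star+h)\le\ell_i(t_i^\star)+\langle p_i^\star-q_i,h\rangle+\tfrac w2\|h\|^2,
\end{equation}
with $w_i=\infty$ if there is none. Set $D=\diag(1/w_i)$ and $\sdf_\la=\Tr\big(K(K+D)^\dagger\big)$.
\end{definition}

We always have $\sdf_\la\le\operatorname{rank}A$. When the $w_i$ are finite, $\sdf_\la=\Tr(\bar H(\bar H+\la I)^{-1})$ with $\bar H=\frac1n\sum_iw_ia_ia_i^\top$. If the gradients of the losses are $1$-Lipschitz, as for softmax regression, then $w_i\le1$ and
\[
\sdf_\la\le\cdf_\la:=\Tr\big(K(K+I)^{-1}\big).
\]
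For logistic regression with optimal margins $m_i$, \eqref{eq:secant} is the bound of Jaakkola and Jordan \cite{jj}. With $\varsigma$ the sigmoid, it gives
\[
w_i=\frac{\tanh(m_i/2)}{m_i}=2\int_0^1\varsigma'(um_i)\,du .
\]
Thus $\sdf_\la$ is the effective dimension of the Hessian averaged over the segment $[0,x^\star]$. If $|m_i|\ge\bar m$ for all but $n_0$ observations, then $\sdf_\la\le n_0+\cdf_{\bar m\la}$. Large margins, which make $R\|x^\star\|$ large, therefore make $\sdf_\la$ small.

\paragraph{Global contraction.} Given $P_t\in\Sx^n$ and a positive semidefinite $\tK$, define the model
\begin{equation}\label{eq:model}
G_t(P)=\Phi(P)+\langle K(P_t-Q),P\rangle+\tfrac12\|P-P_t\|_{\tK}^2 .
\end{equation}

\begin{lemma}[contraction]\label{lem:contract}
Suppose that
\begin{equation}\label{eq:approx}
-\tfrac14(K+D)\preceq\tK-K\preceq\tfrac14(K+D).
\end{equation}
For every $P_t\in\Sx^n$ and every $\eta$-minimizer $P_{t+1}$ of $G_t$ on $\Sx^n$,
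\[
G(P_{t+1})-G(P^\star)\le\tfrac12\big(G(P_t)-G(P^\star)\big)+2\eta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:contract}. The rate holds from any starting point, so there is no region of fast convergence to enter. The matrix $D$ is unknown, but it is fixed, and an oblivious sketch achieves \eqref{eq:approx} without knowing it.

\paragraph{Solving the low-rank problems.} Lemma~\ref{lem:lp} does not apply to \eqref{eq:model} directly. The objective is not linear, and the simplex constraints contribute $n$ equations, which would cost $n^{2.5}$. We remove these equations by taking as variables the transfers of mass between pairs of classes. We then interpolate the cost of each transfer on a geometric grid around the current point. Each resulting linear program closes a fraction $1/(2k^2)$ of the optimality gap.

\begin{lemma}[low-rank problems]\label{lem:inner}
Let $C\in\R^{n\times s}$, let $L\in\R^{s\times s}$ be triangular and invertible, let $c\in\R^{n\times k}$ and $P^0\in\Sx^n$. Define
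\[
F(P)=\Phi(P)+\langle c,P\rangle+\tfrac12\|L^{-1}C^\top(P-P^0)\|_F^2 .
\]
Let $W\ge2$ be an upper bound on $n,s,k,B,\|C\|,\|L\|,\|L^{-1}\|,\max_{ij}|c_{ij}|$ and $1/\eta$. With probability at least $1-\delta$, an $\eta$-minimizer of $F$ on $\Sx^n$ can be found in time $k^5(ns+s^{2.5})\polylog(W/\delta)$.
\end{lemma}

The proof is in Appendix~\ref{app:inner}. We can now state the scheme and the main theorem.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Proposed scheme}

Set $\eta=\epsilon^2/(400(1+\kappa))$ and $T=\lceil\log_2(nkB/\eta)\rceil$. For $r=1,2,4,\dots$

\smallskip
\quad\textit{Phase I: sketch.} Draw $S\in\R^{d\times s}$ from Lemma~\ref{lem:sketch} with parameter $r$.

\quad Store $C=AS/\sqrt{n\la}$, which represents $\tK=CC^\top$.

\smallskip
\quad\textit{Phase II: refine.} Start from $P_0=Q$. For $t=0,\dots,T-1$,

\qquad compute $K(P_t-Q)$, and find an $\eta$-minimizer $P_{t+1}$ of $G_t$ by Lemma~\ref{lem:inner}.

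\smallskip
\quad If $\gap(P_T)\le n\epsilon$, return $\widehat x=x(P_T)$.
\end{minipage}}
\medskip

\begin{theorem}\label{thm:main}
Let $\hh=\R^d$, let the losses be simplex-separable, and let $\la>0$ and $\epsilon,\delta\in(0,1/2)$. The output of the scheme satisfies $f_\la(\widehat x)\le\min f_\la+\epsilon$. With probability at least $1-\delta$, the scheme stops after $O(T\log(2n))$ passes over $A$, and its running time is
\[
\tO\Big(k\,(\nnz(A)+d)+k^5\big(n\,\sdf_\la+\sdf_\la^{2.5}\big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For dense data and fixed $k$, the time is nearly linear in the input size whenever $\sdf_\la\le(nd)^{2/5}$, even if $\kappa$ is an arbitrary polynomial in $n$.

\begin{remark}[Why linear programming appears]
Suppose that unit vectors $a_i$ with binary labels are separable with margin $\gamma$. Consider scalar logistic regression with $\la=\gamma^2/(4n\log^2(8n))$. Scaling a unit separator by $\log(8n)/\gamma$ shows that $\min f_\la\le1/(4n)$. Any $1/(8n)$-minimizer then has total loss at most $3/8<\log2$, so it separates the data. Hence any improvement of the bound $nd+d^{2.5}$ for logistic regression, with polylogarithmic dependence on $\kappa/\epsilon$, would carry over to systems of strict linear inequalities.
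\end{remark}

\section{Application to the non-parametric setting: kernel methods}\label{sec:kernel}

We now access the features only through the kernel $\langle a,a'\rangle$. The matrix $AS$ cannot be formed, and we use a Nystr\"om approximation in its place.

\paragraph{Nystr\"om approximation.} Let $Z:\hh\to\R^M$ have as rows $M$ \emph{centers} in $\hh$. For $\mu>0$ define
\begin{equation}\label{eq:nys}
\Pi=Z^\top(ZZ^\top+\mu I)^{-1}Z,\qquad C=\frac{AZ^\top}{\sqrt{n\la\mu}},\qquad LL^\top=I+\frac{ZZ^\top}{\mu},
\end{equation}
with $L$ the Cholesky factor. Then $0\preceq\Pi\preceq I$ and $\|L^{-1}\|\le1$. The matrix $\tK=A\Pi A^\top/(n\la)$ equals $C(LL^\top)^{-1}C^\top$, which is the form needed in Lemma~\ref{lem:inner}. Taking for centers sparse random combinations of the $a_i$ gives the following result, proved in Appendix~\ref{app:kernel}.

\begin{theorem}[The full kernel problem]\label{thm:kernel}
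Let the losses be simplex-separable with $1$-Lipschitz gradients, and let $\la>0$ and $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, one can compute $P\in\Sx^n$ such that $f_\la(x(P))\le\min f_\la+\epsilon$ in time
\[
\tO\Big(kn^2+k^5\big(n\,\cdf_\la+\cdf_\la^{2.5}\big)\Big).
\]
\end{theorem}

\paragraph{Risk without localization.} From here on the loss is the softmax loss. Let $p_x(a)=\sm(x^\top a)$, and let $\widehat p=p_{x^\star}$ be the estimator. The labels are independent, and the label of $a$ has an arbitrary law $p^\circ(a)\in\Sx$. We write $\rho$ for the design measure. In \emph{fixed design} it is the empirical measure of $a_1,\dots,a_n$. In \emph{random design} the $a_i$ are i.i.d.\ with law $\rho$, supported in the ball of radius $R$.

With $\hel^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, define the risk and the approximation error
\[
\mathcal R(p)=\int\hel^2(p,p^\circ)\,d\rho,\qquad
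\Ap_\la=\min_{x\in\hh^k}\int\KL(p^\circ\|p_x)\,d\rho+\frac\la2\|x\|^2 .
\]
The second integral is the excess logarithmic loss of $p_x$ over the Bayes predictor. The Hessian at the target and its degrees of freedom are
\[
H=\int\big(\diag(p^\circ)-p^\circ p^{\circ\top}\big)\otimes aa^\top\,d\rho,\qquad \df_\la=\Tr\big(H(H+\la I)^{-1}\big).
\]
We also set $\gamma_\la=\log\det(I+H/\la)$. Comparing eigenvalue by eigenvalue gives
\[
\df_\la\le\gamma_\la\le\big(1+\log(1+\kappa)\big)\,\df_\la .
\]

\begin{theorem}[Bias--variance bound for every $\la$]\label{thm:stat}
Let $n\ge1$ and $\la>0$.

(a) In fixed design, $\E\,\mathcal R(\widehat p)\le4\Ap_\la+2\gamma_\la/n$.

(b) In random design, if $k=2$ and both entries of $p^\circ$ are almost surely at least $\sigma>0$, then $\E\,\mathcal R(\widehat p)\le\sigma^{-1}(4\Ap_\la+2\gamma_\la/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}. The bound transfers to the logarithmic loss after smoothing. Indeed $\KL(p\|q)\le(2+\log V)\hel^2(p,q)$ whenever $p\le Vq$ \cite{yb}, and $\hel^2$ is convex. So the predictor $(1-\frac1n)\widehat p+\frac1{nk}$ has excess logarithmic loss at most $(2+\log(nk))(\mathcal R(\widehat p)+2/n)$.

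\paragraph{The Nystr\"om estimator.} Take $\mu=\la$ in \eqref{eq:nys}, and solve \eqref{eq:primal} with each feature $a$ replaced by $\Pi^{1/2}a$. The resulting scores are a kernel expansion on the $M$ centers. Let $\Sigma=\int aa^\top d\rho$.

\begin{theorem}[Learning with Nystr\"om centers]\label{thm:nys}
Fix $M$ centers such that $\|Z\|\le2R$ and
\begin{equation}\label{eq:centers}
Z^\top Z+\la I\succeq\tfrac12(\Sigma+\la I).
\end{equation}
The Nystr\"om estimator satisfies both parts of Thm.~\ref{thm:stat}, with $12\Ap_\la$ in place of $4\Ap_\la$. If each center is a multiple of the feature of one input point, then an $\epsilon$-minimizer of its objective can be computed, with probability at least $1-\delta$, in time $\tO(k^5(nM+M^{2.5}))$.
\end{theorem}

The proof is in Appendix~\ref{app:nys}. By conditioning, the theorem applies to random centers that are independent of the labels in fixed design, and of the whole sample in random design.

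Condition \eqref{eq:centers} is the usual one for kernel ridge regression, so the centers are selected in the same way and at the same cost. It holds with high probability for $M=\tO(\mathcal N_\infty)$ draws from $\rho$ scaled by $M^{-1/2}$, where $\mathcal N_\infty=\sup_a\langle a,(\Sigma+\la I)^{-1}a\rangle$ \cite{less}. In fixed design it holds for $M=\tO(\cdf_\la)$ reweighted points sampled by leverage scores \cite{mm,bless}. Mixing these scores equally with the uniform distribution ensures $\|Z\|\le2R$.

\paragraph{Rates for targets outside $\hh$.} Suppose that the eigenvalues of $H$ are $O(j^{-\alpha})$ with $\alpha>1$, and that $\Ap_\la=O(\la^\beta)$ with $\beta\in(0,1]$. Then $\gamma_\la=O(\la^{-1/\alpha})$, and Thms.~\ref{thm:stat} and~\ref{thm:nys} give
\[
\E\,\mathcal R=O\big(n^{-\frac{\alpha\beta}{1+\alpha\beta}}\big)\qquad\text{for}\qquad\la=n^{-\frac{\alpha}{1+\alpha\beta}} .
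\]
Here $\la\ll1/n$ as soon as $\alpha(1-\beta)>1$.

For instance, take the uniform distribution on the $\nu$-dimensional torus and a Sobolev kernel of order $\theta>\nu/2$. Let the log-odds be bounded and of Sobolev smoothness $\theta_0\le\theta$. Then $\alpha=2\theta/\nu$ and $\beta=\theta_0/\theta$, and we obtain the classical minimax rate $n^{-2\theta_0/(2\theta_0+\nu)}$. By translation invariance, $M=\tO(n^{\nu/(2\theta_0+\nu)})$ uniform centers suffice. The exponents in the running time do not depend on $\theta$, although $\kappa$ is of order $n^{2\theta/(2\theta_0+\nu)}$.

\section{Limitations}

Our guarantees concern arithmetic operations and passes over the data. They do not say that polylogarithmically many Newton steps suffice, and since they rely on the solver of \cite{lp}, they are not a practical proposal. The algorithms store an $n\times s$ or $n\times M$ matrix, so we do not match the memory bound of \cite{source}, which is $O(n+M^2)$. Conditional random fields are not covered efficiently. We do not know whether $\sdf_\la$ can be replaced in Thm.~\ref{thm:main} by the effective dimension of the Hessian at the optimum. Finally, the risk bounds are in expectation, and they do not capture the faster decay of the bias that \cite{mobr,source} obtain for very regular targets and large $n$.

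\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:scheme} analyzes the scheme and proves Lemma~\ref{lem:contract}, Lemma~\ref{lem:inner} and Thm.~\ref{thm:main}. Appendix~\ref{app:np} treats the non-parametric setting and proves Thms.~\ref{thm:kernel}, \ref{thm:stat} and~\ref{thm:nys}.

\section{Proof of the bounds for the scheme}\label{app:scheme}

\subsection{Global contraction}\label{app:contract}

For $P\in\Sx^n$, write $\Delta(P)=G(P)-G(P^\star)$ and $\mathcal B(P)=\Phi(P)-\Phi(P^\star)-\langle T^\star,P-P^\star\rangle$. Since $T^\star=K(Q-P^\star)$,
\begin{equation}\label{eq:split}
\Delta(P)=\mathcal B(P)+\tfrac12\|P-P^\star\|_K^2 .
\end{equation}

\begin{lemma}[growth and duality gap]\label{lem:growth}
For all $P\in\Sx^n$,
\[
\tfrac12\|P-P^\star\|_{K+D}^2\le\Delta(P),\qquad \gap(P)\le\Delta(P)+4\sqrt{n\kappa\,\Delta(P)} .
\]
\end{lemma}

\begin{proof}
For $p\in\Sx$ and $h\in\R^k$, Definition~\ref{def:loss} gives $\Phi_i(p)\ge\langle p-q_i,t_i^\star+h\rangle-\ell_i(t_i^\star+h)$. We also have $\ell_i(t_i^\star)=\langle p_i^\star-q_i,t_i^\star\rangle-\Phi_i(p_i^\star)$. If $w_i<\infty$, combining these with \eqref{eq:secant} gives
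\[
\Phi_i(p)-\Phi_i(p_i^\star)-\langle t_i^\star,p-p_i^\star\rangle\ge\sup_h\Big\{\langle p-p_i^\star,h\rangle-\frac{w_i}2\|h\|^2\Big\}=\frac{\|p-p_i^\star\|^2}{2w_i}.
\]
If $w_i=\infty$, the choice $h=0$ shows that the left side is nonnegative. Summing over $i$ and using \eqref{eq:split} proves the first inequality.

Let $E=P-P^\star$. We have $nf_\la(x(P))=\sum_i\ell_i(t_i^\star-(KE)_i)+\frac12\|P-Q\|_K^2$. Each $\ell_i$ is $\sqrt2$-Lipschitz, and $\|P-Q\|_F^2\le2n$. Hence
\[
nf_\la(x(P))-nf_\la(x^\star)\le\sqrt{2n}\,\|KE\|_F+\|P-Q\|_K\|E\|_K\le2\sqrt{2n\kappa}\,\|E\|_K\le4\sqrt{n\kappa\,\Delta(P)} .
\]
Adding $\Delta(P)$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $E_0=P_t-P^\star$ and $E=P_{t+1}-P^\star$. Expanding \eqref{eq:model} gives
\[
\eta\ge G_t(P_{t+1})-G_t(P^\star)=\mathcal B(P_{t+1})+\tfrac12\|E\|_{\tK}^2+\langle(K-\tK)E_0,E\rangle .
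\]
By \eqref{eq:approx}, $|\langle(K-\tK)X,Y\rangle|\le\frac14\|X\|_{K+D}\|Y\|_{K+D}$ for all $X,Y$. With \eqref{eq:split} and Lemma~\ref{lem:growth} we get
\begin{align*}
\Delta(P_{t+1})&\le\eta+\tfrac18\|E\|_{K+D}^2+\tfrac14\|E_0\|_{K+D}\|E\|_{K+D}\\
&\le\eta+\tfrac14\|E\|_{K+D}^2+\tfrac18\|E_0\|_{K+D}^2\ \le\ \eta+\tfrac12\Delta(P_{t+1})+\tfrac14\Delta(P_t).
\end{align*}
Rearranging gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

We describe one step, which starts from $P\in\Sx^n$ with gap $\Gamma=F(P)-\min F$. Put $U=L^{-1}C^\top(P-P^0)$. Two points of $\Sx^n$ are at distance at most $\sqrt{2n}\le W$, so $\|U\|_F\le W^3$. For $v\in[-P_{ij},1-P_{ij}]$ define
\[
\chi_{ij}(v)=\phi_{ij}(P_{ij}+v)-\phi_{ij}(P_{ij})+c_{ij}v .
\]
This function is convex, vanishes at $0$, and satisfies $|\chi_{ij}(v)|\le2W|v|^{1/2}$. Whenever $P+E\in\Sx^n$,
\begin{equation}\label{eq:increment}
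F(P+E)-F(P)=\sum_{ij}\chi_{ij}(E_{ij})+\langle U,V\rangle+\tfrac12\|V\|_F^2,\qquad V=L^{-1}C^\top E .
\end{equation}

\paragraph{1. Moves.} Each move $m$ has a capacity $u_m$ and a convex cost $g_m:[0,u_m]\to\R$ with $g_m(0)=0$. There are two kinds.
\begin{itemize}
\item A \emph{transfer} $m=(i,j,j')$, with $j\ne j'$, has $u_m=P_{ij}$ and $g_m(y)=\chi_{ij}(-y)+\chi_{ij'}(y)$. This is well defined because $P_{ij}\le1-P_{ij'}$.
\item A \emph{slack} $m=(l,j,\pm)$, with $l\le s$ and $j\le k$, has $u_m=W^3$ and $g_m(y)=\pm U_{lj}y+y^2/2$.
\end{itemize}
Moves of capacity zero are discarded. There are at most $nk^2+2sk\le3W^3$ moves. For $y\in\prod_m[0,u_m]$ define
\[
E(y)_i=\sum_{j\ne j'}y_{ijj'}(e_{j'}-e_j),\qquad V(y)_{lj}=y_{lj+}-y_{lj-},\qquad g(y)=\sum_mg_m(y_m).
\]
Call $y$ \emph{balanced} if $C^\top E(y)=LV(y)$. This is a system of only $sk$ linear equations.

\paragraph{2. Some balanced $y^\circ$ has $g(y^\circ)\le-\Gamma$.} Let $P+E$ minimize $F$, and let $V=L^{-1}C^\top E$. For a nonzero row $v=E_i$, the positive and negative parts $v^+$ and $v^-$ have the same total mass $\omega$. Set $y^\circ_{ijj'}=v_j^-v_{j'}^+/\omega$, which is at most $v_j^-\le P_{ij}$. For a zero row, set all transfers to zero. Then $E(y^\circ)=E$.

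By convexity, $\chi_{ij}(\theta z)\le\theta\chi_{ij}(z)$ for $\theta\in[0,1]$. Therefore
\[
\sum_{j'}\chi_{ij}(-y^\circ_{ijj'})\le\chi_{ij}(-v_j^-),\qquad \sum_j\chi_{ij'}(y^\circ_{ijj'})\le\chi_{ij'}(v_{j'}^+),
\]
so the transfers cost at most $\sum_{ij}\chi_{ij}(E_{ij})$ in total. Let $y^\circ_{lj\pm}$ be the positive and negative parts of $V_{lj}$, which are at most $W^3$. The slacks then cost exactly $\langle U,V\rangle+\frac12\|V\|_F^2$. The vector $y^\circ$ is balanced, and \eqref{eq:increment} gives $g(y^\circ)\le-\Gamma$.

\paragraph{3. A nearly balanced $y$ gives a step.} Suppose that $y$ respects the capacities, and that all entries of $C^\top E(y)-LV(y)$ are at most $\zeta\le1$ in absolute value. We claim that $P'=P+E(y)/k^2$ lies in $\Sx^n$ and that
\begin{equation}\label{eq:step}
F(P')-F(P)\le k^{-2}\big(g(y)+3W^6\zeta\big).
\end{equation}
The row $p_i'$ is the average of $k^2$ points of $\Sx$, namely the points $p_i+y_{ijj'}(e_{j'}-e_j)$ for $j\ne j'$ and $k$ copies of $p_i$. So $p_i'\in\Sx$. By Jensen's inequality, the first sum in \eqref{eq:increment} is at most $k^{-2}$ times the cost of the transfers.

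Next write $V=V(y)$ and $L^{-1}C^\top E(y)=V+X$. Then $\|V\|_F\le W^4$ and $\|X\|_F\le W^2\zeta$. The remaining terms of \eqref{eq:increment} are at most $k^{-2}$ times
\[
\langle U,V+X\rangle+\tfrac12\|V+X\|_F^2\le\langle U,V\rangle+\tfrac12\|V\|_F^2+3W^6\zeta .
\]
Since $V_{lj}^2\le y_{lj+}^2+y_{lj-}^2$, the quantity $\langle U,V\rangle+\frac12\|V\|_F^2$ is at most the cost of the slacks. This proves \eqref{eq:step}.

\paragraph{4. Interpolation on a geometric grid.} Fix an integer $J\ge1$. Let $\widehat g_m$ be the piecewise-linear interpolant of $g_m$ at the points $0,\,2^{-J}u_m,\,2^{-J+1}u_m,\dots,u_m$. It is convex, and $\widehat g_m\ge g_m$. For both kinds of moves, $|g_m|\le\tau:=4W^62^{-J/2}$ on $[0,2^{-J}u_m]$. We claim that
\begin{equation}\label{eq:half}
\forall y\in[0,u_m],\qquad \widehat g_m(y/2)\le\tfrac12g_m(y)+\tau .
\end{equation}
If $y<2^{-J}u_m$, then $\widehat g_m(y/2)\le\tau/2$ and $g_m(y)\ge-\tau$, which gives \eqref{eq:half}. Otherwise there is a grid point $z\in(y/2,y]$. The slopes of a convex function from the origin are nondecreasing, so
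\[
\frac{\widehat g_m(y/2)}{y/2}\le\frac{\widehat g_m(z)}{z}=\frac{g_m(z)}z\le\frac{g_m(y)}y ,
\]
which again gives \eqref{eq:half}.

\paragraph{5. The linear program.} Denote the grid of move $m$ by $z_{m,0}<\dots<z_{m,J+1}$. Introduce variables $\xi_{m,r}\in[0,1]$ for $1\le r\le J+1$, and set $y_m=\sum_r(z_{m,r}-z_{m,r-1})\xi_{m,r}$. We minimize
\[
\sum_{m,r}\big(g_m(z_{m,r})-g_m(z_{m,r-1})\big)\xi_{m,r}\qquad\text{subject to $y$ being balanced.}
\]
By convexity the objective is at least $\sum_m\widehat g_m(y_m)\ge g(y)$. It equals $\sum_m\widehat g_m(y_m)$ when the segments of each move are filled in order. Applying this to the balanced vector $y^\circ/2$, and using step 2 and \eqref{eq:half}, we find that the optimal value is at most $-\Gamma/2+3W^3\tau$.

The program has the form of Lemma~\ref{lem:lp}, with $O((nk^2+sk)J)$ variables, $sk$ equations, and entries of size $W^{O(1)}$. Solving it to precision $\zeta$ and applying \eqref{eq:step} gives
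\[
F(P')-\min F\le\Big(1-\frac1{2k^2}\Big)\Gamma+\frac{3W^3\tau+\zeta+3W^6\zeta}{k^2}.
\]
Choose $J=O(\log W)$ and $\zeta=W^{-O(1)}$ so that the last numerator is at most $\eta/4$. Starting from $P^0$, where the gap is $W^{O(1)}$, the gap after $N$ steps is then at most $e^{-N/(2k^2)}W^{O(1)}+\eta/2$. So $N=O(k^2\log W)$ steps suffice.

Each linear program is solved with failure probability $\delta/N$. Building it and solving it takes time $k^3(ns+s^{2.5})\polylog(W/\delta)$. Multiplying by $N$ proves the lemma. \qed

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

The stopping test certifies the accuracy of any output. Consider the first guess $r\ge\sdf_\la$, and let
\[
U=\big((K+D)^\dagger\big)^{1/2}A/\sqrt{n\la}.
\]
This matrix does not depend on $S$, and it satisfies $\|U\|\le1$ and $\|U\|_F^2=\sdf_\la\le r$. The range of $A$ is contained in that of $K+D$, so $(K+D)^{1/2}U=A/\sqrt{n\la}$. Lemma~\ref{lem:sketch}, used with failure probability $\delta/2$, therefore gives \eqref{eq:approx}.

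The model $G_t$ is the function $F$ of Lemma~\ref{lem:inner}, with $L=I$, $P^0=P_t$ and $c=K(P_t-Q)$. For every guess we have $\max|c_{ij}|\le\kappa$ and $\|C\|\le\sqrt{\kappa ds}$, so $\log W=\tO(1)$. We run each call with failure probability $\delta/(2T)$.

With probability at least $1-\delta$, Lemma~\ref{lem:contract} then applies at all $T$ steps of this guess. Since $\Delta(Q)\le\Phi(Q)-\Phi(P^\star)\le nkB$, we get $\Delta(P_T)\le2^{-T}nkB+4\eta\le5\eta$. By Lemma~\ref{lem:growth} and the choice of $\eta$,
\[
\gap(P_T)\le5\eta+4\sqrt{5n\kappa\eta}\le n\epsilon .
\]
So the scheme stops at this guess or earlier.

A guess $r$ uses one pass to form $AS$, then $O(T)$ products of $A$ or $A^\top$ with $k$ vectors, and $T$ calls to Lemma~\ref{lem:inner} with $s=\tO(r)$. There are $O(\log(2n))$ guesses, all at most $2\max(1,\sdf_\la)$. Summing their costs concludes the proof. \qed

\section{Non-parametric learning}\label{app:np}

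We use the following fact twice. The operator $\Pi$ of \eqref{eq:nys} satisfies $I-\Pi=\mu(Z^\top Z+\mu I)^{-1}$. Hence, for any positive semidefinite $\Sigma$,
\begin{equation}\label{eq:resid}
Z^\top Z+\mu I\succeq\tfrac12(\Sigma+\mu I)\quad\Longrightarrow\quad\|\Sigma^{1/2}(I-\Pi)^{1/2}\|^2\le2\mu .
\end{equation}

\subsection{Proof of Thm.~\ref{thm:kernel}}\label{app:kernel}

We run the scheme of Sec.~\ref{sec:scheme} with a different Phase I. Draw $S\in\R^{n\times s}$ from Lemma~\ref{lem:sketch}, and use \eqref{eq:nys} with $Z=S^\top A/\sqrt n$ and $\mu=\la/8$. Since $S$ has $\tO(n)$ nonzero entries, $AZ^\top$ and $ZZ^\top$ are computed with $\tO(n^2)$ kernel evaluations and operations. The factor $L$ costs $O(s^{2.5})$ with fast matrix multiplication. The norms of $C$ and $L$ are polynomial in $n$, $s$ and $\kappa$.

Let $\Sigma=A^\top A/n$ and $U=(\Sigma+\mu I)^{-1/2}A^\top/\sqrt n$. Then $\|U\|\le1$ and $\|U\|_F^2=\cdf_{\mu}\le8\,\cdf_\la$. For a guess $r\ge8\,\cdf_\la$, Lemma~\ref{lem:sketch} gives
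\[
Z^\top Z\succeq\Sigma-\tfrac14(\Sigma+\mu I),
\]
so the hypothesis of \eqref{eq:resid} holds. Since $w_i\le1$, it follows that
\[
0\preceq K-\tK=\frac{A(I-\Pi)A^\top}{n\la}\preceq\frac{2\mu}\la I=\frac14I\preceq\frac14D .
\]
This implies \eqref{eq:approx}. The rest is as in Appendix~\ref{app:main}, where each product with $K$ and each evaluation of the duality gap now costs $O(kn^2)$. \qed

\subsection{Proof of Thm.~\ref{thm:stat}}\label{app:stat}

Steps 1 to 3 are in fixed design. Let $Y$ have rows $e_{y_i}$, so that $Q=Y$, and let $P^\circ=\E Y$. For matrices in $\Sx^n$, both $\KL$ and $\hel^2$ denote sums over the rows. The dual solution $P^\star$ has rows $\widehat p(a_i)$.

\paragraph{1. Recentering the dual.} Let $\bar x$ attain $\Ap_\la$, and let $\bar P$ have rows $p_{\bar x}(a_i)$. The vector $\bar x$ solves \eqref{eq:primal} with $Q$ replaced by $P^\circ$. By \eqref{eq:dual}, its scores are $\bar T=K(P^\circ-\bar P)$, and
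\begin{equation}\label{eq:bias}
n\Ap_\la=\KL(P^\circ\|\bar P)+\tfrac12\|P^\circ-\bar P\|_K^2 .
\end{equation}
For the entropy we have $\Phi(P)=\Phi(\bar P)+\langle\bar T,P-\bar P\rangle+\KL(P\|\bar P)$ on $\Sx^n$. Expanding the quadratic term of $G$, we see that $G$ differs by a quantity independent of $P$ from
\[
\mathcal J(P)=\KL(P\|\bar P)+\tfrac12\|(P-Y)+(P^\circ-\bar P)\|_K^2 .
\]
Hence $\KL(P^\star\|\bar P)\le\mathcal J(P^\star)\le\mathcal J(P)$ for every $P\in\Sx^n$, including a random one.

\paragraph{2. A posterior mean as a test point.} Let $O=K^{1/2}Y+N$, where $N\in\R^{n\times k}$ has independent standard Gaussian entries and is independent of $Y$. Take $P=\E[Y\mid O]$. Its row $p_i$ is the conditional law of $y_i$ given $O$, and $\E P=P^\circ$. Therefore
\[
\E\KL(P\|\bar P)=\E\KL(P\|P^\circ)+\KL(P^\circ\|\bar P),
\]
and the cross term in the quadratic part of $\mathcal J(P)$ has mean zero. With \eqref{eq:bias},
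\[
\E\mathcal J(P)=n\Ap_\la+\E\KL(P\|P^\circ)+\tfrac12\E\|P-Y\|_K^2 .
\]
Let $\Omega$ be the covariance matrix of $K^{1/2}Y$, seen as a vector. It has the same nonzero eigenvalues as the covariance of $A^\top Y/\sqrt{n\la}$, which is $H/\la$. Write $\mathrm I$ for mutual information. The labels are independent, and the Gaussian law maximizes entropy at given covariance, so
\[
\E\KL(P\|P^\circ)=\sum_i\mathrm I(y_i;O)\le\mathrm I(Y;O)\le\tfrac12\log\det(I+\Omega)=\tfrac12\gamma_\la .
\]
Moreover $K^{1/2}P$ is the conditional mean of $K^{1/2}Y$ given $O$. Its error is at most that of the best affine estimator, which gives
\[
\E\|P-Y\|_K^2\le\Tr\big(\Omega(I+\Omega)^{-1}\big)=\df_\la\le\gamma_\la .
\]
We conclude that $\E\KL(P^\star\|\bar P)\le n\Ap_\la+\gamma_\la$.

\paragraph{3. Fixed design.} The triangle inequality for $\hel$ and the bound $\hel^2\le\KL$ give
\[
n\,\E\mathcal R(\widehat p)\le2\,\E\KL(P^\star\|\bar P)+2\KL(P^\circ\|\bar P)\le4n\Ap_\la+2\gamma_\la .
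\]
This is part (a).

\paragraph{4. Random design.} Let $(a,y)$ be an additional independent observation. For $j\in\{1,2\}$, let $\widehat p^{\,j}$ be the estimator fitted on the sample extended by $(a,j)$, with parameter $\la'=n\la/(n+1)$. Up to a constant factor, its objective is $nf_\la$ plus the loss of $(a,j)$.

That loss is a decreasing function of the margin at $a$ for $j=1$, and an increasing function for $j=2$. Adding a term to an objective cannot increase the value of that term at the minimizer. So $\widehat p(a)$ lies on the segment between $\widehat p^{\,1}(a)$ and $\widehat p^{\,2}(a)$. By convexity of $\hel^2$,
\[
\hel^2\big(\widehat p(a),p^\circ(a)\big)\le\max_j\hel^2\big(\widehat p^{\,j}(a),p^\circ(a)\big)\le\frac1\sigma\sum_jp_j^\circ(a)\,\hel^2\big(\widehat p^{\,j}(a),p^\circ(a)\big).
\]
By exchangeability, the expectation of the last sum is the expected fixed-design risk of the estimator fitted on $n+1$ observations with parameter $\la'$.

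Apply part (a) conditionally on the $n+1$ inputs. The expectation of a minimum is at most the minimum of the expectations, so the empirical approximation error has mean at most $\Ap_{\la'}\le\Ap_\la$. By concavity, the empirical log-determinant has mean at most $\gamma_{\la'}\le\frac{n+1}n\gamma_\la$. This proves part (b). \qed

\subsection{Proof of Thm.~\ref{thm:nys}}\label{app:nys}

We apply Thm.~\ref{thm:stat} with the features $\Pi^{1/2}a$. Its proof does not require $p^\circ$ to be a function of the features alone. The new Hessian is obtained by multiplying $H$ on both sides by a contraction, so $\gamma_\la$ does not increase. It remains to bound the new approximation error.

Let $\mathcal E(x)=\int\KL(p^\circ\|p_x)\,d\rho$, and let $\bar x$ attain $\Ap_\la$, so that $\nabla\mathcal E(\bar x)=-\la\bar x$. Put $v=\langle\bar x,(I-\Pi)\bar x\rangle\le\|\bar x\|^2$. The softmax loss has a $\frac12$-Lipschitz gradient. By \eqref{eq:centers} and \eqref{eq:resid},
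\[
\mathcal E(\Pi\bar x)\le\mathcal E(\bar x)+\la v+\tfrac14\|\Sigma^{1/2}(I-\Pi)\bar x\|^2\le\mathcal E(\bar x)+\tfrac32\la v .
\]
With the new features, the parameter $\Pi^{1/2}\bar x$ gives the predictor $p_{\Pi\bar x}$, and its squared norm is $\|\bar x\|^2-v$. The new approximation error is therefore at most $\Ap_\la+\la v\le3\Ap_\la$. This proves the statistical claim.

The dual of the Nystr\"om problem is the function $F$ of Lemma~\ref{lem:inner}, with $c=0$, $P^0=Q$, $s=M$, and $C$ and $L$ as in \eqref{eq:nys}. These matrices are formed in time $O(nM+M^{2.5})$, and they satisfy $\|C\|\le2\kappa$ and $\|L\|^2\le1+4\kappa$. By Lemma~\ref{lem:growth}, one call with $\eta=\epsilon^2/(400(1+\kappa))$ gives a dual point whose duality gap is at most $n\epsilon$. \qed

\end{document}
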